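\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ti}{{2\to\infty}}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Round}{Round}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Community Detection from Aggregated Relational Data:\\
Exact Recovery under Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
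\maketitle

\begin{abstract}
With aggregated relational data, an adjacency matrix $A$ is seen only through
$R=OA$ for a fixed design $O$. For degree-corrected block models with $K$
balanced communities, Davison and Ward proved that spectral clustering of $R$
is exact at degree $K^2+K\log n$ if the design is spread or near-orthogonal.
For other designs of bounded leverage, their bound can exceed $n^{1/3}$. We give
a polynomial-time corrected spectral method that is exact at degree
$K^2+K\log n$ for all of these designs and does not use $O$. Some correction is
necessary, since for fixed $K$ the worst-case threshold of the uncorrected
method is $n^{1/4+o(1)}$. We also allow unbounded normalized leverage $\mu$.
For $K\lesssim\log n$ our method needs degree of order
$\mu K\log n/\log(1+\mu)$, and no estimator improves on this in the worst case.
Finally, for spread designs without degree correction and $K\leq cn^{1/4}$, an
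exhaustive search succeeds at the optimal order $K\log n$.
\end{abstract}

\section{Introduction}

A survey that asks each person how many contacts they have in each of $L$ groups
produces \emph{aggregated relational data} (ARD). If $A\in\{0,1\}^{n\times n}$
is the adjacency matrix and the rows of $O$ describe the questions, the answers
form the matrix
\[
  R=OA\in\R^{L\times n}.
\]
Davison and Ward \cite[Theorem~5.3 and Corollary~5.4]{DW} study when $K$
communities can be recovered exactly from the singular vectors of $R$. Under
signal and separation conditions, degree $d\gtrsim K^2+K\log n$ suffices for two
families of designs. Outside these families their requirement can be polynomial
in $n$, even when the questions simply partition the population. We determine
how much of this loss is due to the analysis, the algorithm and the data. There
are three contributions.

\begin{enumerate}
\item We prove a rowwise error bound and an exact-recovery guarantee for a
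corrected spectral method under an arbitrary design (Theorem~\ref{thm:main}).
Degree $K^2+K\log n$ then suffices for every design in all three cases of
\cite[Corollary~5.4]{DW}, with or without degree correction. The guarantee
extends to designs of any leverage (Corollary~\ref{cor:regimes}).
\item We show that no analysis of the uncorrected method could give this result.
For fixed $K$ we lower its sufficient degree from $n^{1/3}(\log n)^{2/3}$ to
$n^{1/4}\sqrt{\log n}$, and we give a two-question design on which it fails at
degree $cn^{1/4}$ (Theorem~\ref{thm:plain}).
\item We prove a lower bound for all estimators (Theorem~\ref{thm:lower}). It
matches our guarantee at every leverage when $K\lesssim\log n$. For spread
designs it is also attained, by an inefficient estimator, for polynomially many
communities (Theorem~\ref{thm:spread}).
\end{enumerate}

\section{Notation and assumptions}

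\subsection{Notation}

We write $\|X\|$ for the spectral norm (the Euclidean norm for vectors),
$\|X\|_F$ for the Frobenius norm, $X_i$ for row $i$, $X_{\cdot j}$ for column
$j$, and $\|X\|_\ti=\max_i\|X_i\|$. Singular values $\sigma_k(X)$ are in
decreasing order and padded with zeros, and $\sigma_+(X)$ is the least nonzero
one. For symmetric $S$, the matrix $S\vee\tau$ is obtained by raising every
eigenvalue below $\tau$ to $\tau$. For $s,t>0$ put
\[
  \psi(s,t):=\frac{t}{\log(1+t/s)}.
\]
This function is homogeneous of degree one, increases in each argument, and
satisfies $s\leq\psi(s,t)\leq s+t$. Constants $c,C$ may change from line to line.

\subsection{Stochastic block models}

A labelling $z:[n]\to[K]$, with $K\geq2$, defines nonempty communities $C_a$ of
sizes $n_a$ and a membership matrix $Z\in\{0,1\}^{n\times K}$. Let $\bar Z$ be
$Z$ with its columns scaled to unit length, and let $h:=n_{\min}^{-1/2}$. Given
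a symmetric $K\times K$ matrix $B$ and $\Theta=\diag(\theta)$, set
$P^0=\Theta ZBZ^\top\Theta$. In the degree-corrected stochastic block model
(DCSBM), $A$ is symmetric with zero diagonal and has independent entries
$A_{ij}\sim\mathrm{Bernoulli}(P^0_{ij})$ for $i<j$. The SBM is the case
$\Theta=I$. We assume
\[
  0<\theta_i\leq\bar\theta,\qquad \sum_{i\in C_a}\theta_i=n_a,\qquad
  0\leq P^0_{ij}\leq\bar p\rho,\qquad \rho\in(0,1],
\]
and call $d:=n\rho$ the degree. Here $\bar\theta\geq1$ and $\bar p$ are
constants. Everything else may depend on $n$.

\subsection{The aggregated observation model}

The design $O\in\R^{L\times n}$ is deterministic. Write
\[
  R=M+N,\qquad M:=OP^0,\qquad N:=O\big(E-\diag(P^0)\big),\qquad E:=A-\mathbb EA,
\]
where $\diag(P^0)$ is the diagonal part of $P^0$. Let $M=U\Sigma V^\top$ be the
compact singular value decomposition, of rank $r\geq1$, and let
$\sigma:=\sigma_r(M)$. Since $\range(V)\subseteq\range(\Theta Z)$, the vector
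$V_i/\theta_i$ depends only on $z_i$. Also $\sum_{i\in C_a}\theta_i^2\geq n_a$,
so $\|V\|_\ti\leq\bar\theta h$.

Let $\pi(x)=x$ in the SBM. In the DCSBM let $\pi(x)=x/\|x\|$, with $\pi(0)$ a
fixed unit vector. We apply $\pi$ to matrices row by row. The separation is
\[
  \delta:=\min_{z_i\neq z_j}\|\pi(V_i)-\pi(V_j)\|,\qquad
  \Delta:=\begin{cases}\delta,&\text{SBM},\\
  \tfrac12\delta\min_i\|V_i\|,&\text{DCSBM}.\end{cases}
\]
This $\Delta$ is the quantity $\Delta_\star$ of \cite{DW}. We assume $\Delta>0$,
and note that $\Delta\leq2\bar\theta h$. \emph{Exact recovery} means returning
$z$ up to a permutation of the labels.

\section{Related work}

The closest work is \cite{DW}, from which we take the model and the design
quantities. Its December 2026 version also treats refinements of a spread design
when the coarsening is known. Breza et al.\ \cite{Breza} recover communities
from ARD in dense graphs. In a later paper, Davison and Ward \cite{DW2} find the
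sharp exact-recovery threshold for indicator questions when $K$ and $L$ are
fixed. For growing $K$ or $L$ they prove impossibility results without a
matching recovery result. Our bounds are sharp at best up to constants, but they
allow real weights, any $L$ and growing $K$. Our lower bound uses responses
common to two communities, as do those of \cite{AS,DW2}.

For a fully observed planted partition, convex methods succeed at degree
$K^2+K\log n$ and the information-theoretic order is $K\log n$ \cite{CX}.
Entrywise analyses of spectral methods use leave-one-out arguments
\cite{AFWZ,Lei}. We borrow this device, but apply it only to low-degree
polynomials in $E$.

Improving a spectral estimate by a contracting iteration is an established idea
\cite{KK,AwS,LZ}. The deterministic guarantee of \cite{AwS} asks for centers
separated by order $\sqrt K\,\|N\|h$, which here corresponds to degree $K^3$.
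Semidefinite programming \cite{GV} and spectral-norm rounding \cite{Sinop} avoid
such losses in other settings. Our iteration avoids the loss because it
contracts from every starting labelling. Its rounding step is the algorithm of
Charikar et al.\ \cite{CKMN}. The exhaustive search in
Theorem~\ref{thm:spread} is based on the notion of resilience from \cite{SCV}.

\section{Community Recovery}

Let $\hU\hS\hV^\top$ be the top-$r$ part of the singular value decomposition of
$R$. The proofs for this section are in
Appendices~\ref{app:linalg}--\ref{app:main}.

\paragraph{Algorithm 1 (\cite{DW})}
Cluster the rows of $\pi(\hV)$ into $K$ classes, either by single linkage or by
approximate $k$-means followed by assignment to the nearest centroid.

\medskip
Our method has two ingredients. The first is an embedding that depends on a
trial labelling $y:[n]\to[K]$. Let $\Pi_y$ be the orthogonal projection onto the
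vectors that are constant on each class of $y$. Put $R_\perp:=R-\hU\hS\hV^\top$
and $\tau:=\sigma_{r+1}(R)/\sigma_r(R)$, and define
\begin{equation}\label{eq:Y}
  Y(y):=\hV+R_\perp^\top R_\perp W(y)\,\hS^{-2},\qquad
  W(y):=\Pi_y\hV\big(\hV^\top\Pi_y\hV\vee\tau\big)^{-1}.
\end{equation}
If $R_\perp=0$ we set $Y(y):=\hV$.

The second ingredient is $K$-center clustering with outliers. Given $n$ points
and an integer $0\leq k<n$, let $\mathrm{OPT}$ be the least radius for which $K$
balls centered at input points cover all but at most $k$ of the points. The
polynomial-time algorithm of \cite{CKMN} returns at most $K$ centers whose balls
of radius $3\,\mathrm{OPT}$ cover all but at most $k$ points. Let $\Round(X,k)$
be the labelling obtained by running it on the rows of $X$ and assigning every
row to a nearest center.

\paragraph{Algorithm 2}
Given $R$, $K$ and $r$, start from any labelling $y_0:[n]\to[K]$. For
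$t=1,\dots,\lfloor\log_2n\rfloor+1$, set
\[
  y_t:=\Round\big(\pi(Y(y_{t-1})),\ \lfloor n/2^t\rfloor\big).
\]
Return the last labelling $\hat z$.

\medskip
The inputs are those of Algorithm~1, and there are no tuning parameters. To see
the purpose of \eqref{eq:Y}, take $y=z$. When the noise is small we have
$Y(z)=R^\top RW(z)\hS^{-2}$, where the columns of $W(z)$ lie in the
deterministic space $\range(Z)$. The rows of $Y(z)$ are therefore controlled by
polynomials of degree two in the noise, whereas $\hV$ involves all degrees. A
wrong labelling affects only the small second term of \eqref{eq:Y}, so the
number of outlying rows can be halved in each round.

\subsection{How the design influences bounds}

We use the leverage $b_\infty:=\|O^\top U\|_\ti$ and the largest column norm
$b_O:=\max_j\|O_{\cdot j}\|$, which satisfy $0<b_\infty\leq b_O\leq\|O\|$. Set
\[
  \varepsilon:=\frac{\|O\|\sqrt d}{\sigma},\qquad
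  \lambda:=\frac{b_O\log n}{\sigma},\qquad
  s:=\sqrt{\rho(K+\log n)}.
\]
To state thresholds in terms of $d$, we assume for constants $\beta,c_1>0$ that
\begin{equation}\label{eq:regular}
  n_{\min}\geq\frac n{\beta K},\qquad
  \sigma\geq c_1\|O\|\frac dK,\qquad
  \Delta\geq c_1\sqrt{\frac Kn}.
\end{equation}
These follow from the balance, signal and separation hypotheses of
\cite[Corollary~5.4]{DW}. For $\mu\geq1$, the design has \emph{leverage at most
$\mu$} if
\[
  b_\infty\leq\mu\|O\|\sqrt{K/n}.
\]
Every design has leverage at most $\sqrt{n/K}$. In \cite{DW}, a design is
\emph{spread} if $b_O\lesssim\|O\|\sqrt{K/n}$ and \emph{near-orthogonal} if
$\max_j\|O^\top O_{\cdot j}\|_1\lesssim\|O\|b_O$. All three cases of their
corollary have $\mu=O(1)$. This is immediate for spread designs, is shown in
their proof for near-orthogonal designs, and is assumed for the remaining
``generic'' designs.

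\begin{example}\label{ex:groups}
Let the rows of $O$ be indicators of groups, in any number and of any sizes,
with each node in at most $\kappa$ groups. Assume the conditioning hypothesis
$\sigma_+(O\Theta Z)\geq c_2\|O\|\sqrt{n/K}$ of \cite{DW}. Every group has size
at most $\|O\|^2$, so the rows of $O^\top O\Theta Z$ have $\ell_1$ norm at most
$\kappa\bar\theta\|O\|^2$. As in \cite{DW}, write $U=O\Theta ZX$ with
$\|X\|\leq1/\sigma_+(O\Theta Z)$. It follows that the leverage is at most
$\max\{1,\kappa\bar\theta/c_2\}$.
\end{example}

\subsection{Main guarantee: arbitrary designs}

\begin{theorem}\label{thm:main}
Consider the SBM or the DCSBM with any design, and put
\begin{equation}\label{eq:eta}
  \eta:=\frac{\psi\big(\|O\|s,\ b_\infty\log n\big)}{\sigma}
  +(\varepsilon+\lambda^2)h.
\end{equation}
For each $\alpha>1$ there are $c,C>0$, depending only on
$\alpha,\bar p,\bar\theta$, with the following property. If $d\geq\log n$ and
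$\eta\leq c\Delta$, then with probability at least $1-n^{-\alpha}$ Algorithm~2
achieves exact recovery, and for some orthogonal matrix $Q$,
\[
  \|Y(\hat z)Q-V\|_\ti\leq C\eta.
\]
\end{theorem}

Since $\sqrt{\rho K}\leq\sqrt d\,h$, we have
\[
  \eta\leq\frac{\|O\|\sqrt{\rho\log n}+b_\infty\log n}{\sigma}
  +(2\varepsilon+\lambda^2)h.
\]
In the SBM, the bound of \cite[Theorem~5.3]{DW} contains these terms, with
$\lambda$ in place of $\lambda^2$. It also contains
$\vartheta\log n/\sigma+\varepsilon^2(b_\infty+\vartheta)/\|O\|$, where
$\vartheta=b_O\varepsilon$ unless $O^\top O$ meets further conditions. The terms
in $\vartheta$ cause the polynomial degree requirement, and they are absent from
\eqref{eq:eta}.

\begin{corollary}[Exact-recovery regimes, SBM and DCSBM]\label{cor:regimes}
Assume \eqref{eq:regular}, and let the design have leverage at most $\mu$.
Algorithm~2 achieves exact recovery with probability at least $1-n^{-\alpha}$ if
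\begin{equation}\label{eq:threshold}
  d\geq C\,\psi\big(K^2+K\log n,\ \mu K\log n\big),
\end{equation}
where $C$ depends only on $\alpha,\bar p,\bar\theta,\beta,c_1$. In particular,
each of the following suffices:
\begin{enumerate}
\item[(i)] $d\gtrsim K^2+\mu K\log n$;
\item[(ii)] $K\lesssim\log n$ and $d\gtrsim\mu K\log n/\log(1+\mu)$.
\end{enumerate}
\end{corollary}

For bounded $\kappa$, part (i) gives degree $K^2+K\log n$ for every design of
Example~\ref{ex:groups} that satisfies \eqref{eq:regular}. The table compares
sufficient degrees for fixed $K$ and well-conditioned designs.

\begin{center}
\begin{tabular}{lcc}
\toprule
Design & \cite{DW} & Corollary~\ref{cor:regimes}\\
\midrule
Spread or near-orthogonal & $\log n$ & $\log n$\\
Partition into $n^{3/4}$ equal groups & $n^{1/4}$ & $\log n$\\
Worst case with bounded leverage & $n^{1/3}(\log n)^{2/3}$ & $\log n$\\
Worst case with unrestricted leverage & $\sqrt n\log n$ & $\sqrt n$\\
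\bottomrule
\end{tabular}
\end{center}

\section{Limits of recovery}

The proofs for this section are in
Appendices~\ref{app:plain} and~\ref{app:limits}.

\subsection{The uncorrected embedding}

\begin{theorem}[Worst-case threshold of Algorithm 1]\label{thm:plain}
Let $n\to\infty$.
\begin{enumerate}
\item[(i)] Fix $K$ and $\mu$, and assume \eqref{eq:regular} and leverage at most
$\mu$. If $d\geq Cn^{1/4}\sqrt{\log n}$ for a large enough constant $C$, then
Algorithm~1 with single linkage achieves exact recovery with probability
tending to one.
\item[(ii)] There is $c>0$ such that, if $4\mid n$ and
$\log n\leq d\leq cn^{1/4}$, then some SBM and design with $K=L=2$, $\bar p=3$
and $\beta=c_1=\mu=1$ make both versions of Algorithm~1 fail with probability
tending to one.
\end{enumerate}
\end{theorem}

In part (ii), one question carries no signal but gives large weight to two
nodes. Its noise is correlated with that of the informative question, so $\hU$
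gives it a coefficient of order $1/d$. This displaces the neighbors of the two
nodes. Algorithm~2 is exact on the same example once $d\gtrsim\log n$.

\subsection{Information-theoretic thresholds}

\begin{theorem}[The cost of leverage]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n=Km$ with
$4\mid m$, $2\leq K\leq m$ and $2\leq\mu\leq\sqrt m$, and suppose that
\[
  0<d\leq c\,\frac{\mu K\log n}{\log(1+\mu)}.
\]
Then there are a nonnegative integer design with $K$ rows and
$b_O\leq\mu\|O\|\sqrt{K/n}$, a matrix $B$ with entries in $[\rho,2\rho]$, and a
prior on $z$, such that the SBM always satisfies \eqref{eq:regular} with
$\beta=4/3$ and $c_1=1/5$, and every estimator achieves exact recovery with
probability at most $e^{-c\sqrt m}$. The estimator may know $O$ and $B$.
\end{theorem}

Since $b_\infty\leq b_O$, Corollary~\ref{cor:regimes}(ii) is optimal up to a
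constant throughout this range of $\mu$. For larger $K$, the same lower bound is
attained if $b_O$ is controlled and computation is unrestricted.

\begin{theorem}[Removing the $K^2$ term]\label{thm:spread}
Consider the SBM under \eqref{eq:regular}, and suppose that
$b_O\leq\mu\|O\|\sqrt{K/n}$ with $\mu\geq1$. There are $c,C>0$, depending only
on $\alpha,\bar p,\beta,c_1$, such that if
\[
  \mu K\leq cn^{1/4}\qquad\text{and}\qquad
  d\geq C\,\frac{\mu K\log n}{\log(1+\mu)},
\]
then an estimator using only $R$, $K$ and $\mu$ achieves exact recovery with
probability at least $1-n^{-\alpha}$.
\end{theorem}

Taking $\mu$ constant shows that the worst-case information-theoretic threshold
over spread designs has order $K\log n$ for all $K\leq cn^{1/4}$.

\section{Discussion}

Given enough signal and separation, leverage is the only further property of the
design that our guarantee needs, and its worst-case cost is determined up to
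constants when $K\lesssim\log n$. For larger $K$ we do not know whether a
polynomial-time method can reach the threshold of Theorem~\ref{thm:spread}. We
have not sought sharp constants, and we have not treated the fan-out queries of
\cite{DW}. Proposition~\ref{prop:det} below is deterministic, so extending our
guarantee to those queries reduces to bounding the three norms in
\eqref{eq:eta0}.

\appendix

\section{Linear algebra: perturbation and rounding}\label{app:linalg}

Put $\nu:=\|N\|/\sigma$ and suppose $\nu\leq1/2$. Weyl's inequality gives
$\sigma_r(R)\geq\sigma/2$ and $\|R_\perp\|\leq\|N\|$. From
$\hV=R^\top\hU\hS^{-1}$ we get $\|(I-VV^\top)\hV\|\leq2\nu$. The Procrustes
alignment $Q$ satisfies $\|\hV Q-V\|\leq\sqrt2\,\|(I-VV^\top)\hV\|$, because
$2(1-\cos t)\leq2\sin^2t$ for each principal angle $t$. Hence
\begin{equation}\label{eq:wedin}
  \|\hS^{-1}\|\leq2/\sigma,\qquad \tau\leq2\nu,\qquad \|\hV Q-V\|\leq3\nu.
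\end{equation}
The inequality $\big\|x/\|x\|-v/\|v\|\big\|\leq2\|x-v\|/\|v\|$ shows that in
both models, for $0\leq t<1$,
\begin{equation}\label{eq:sphere}
  \|xQ-V_i\|\leq t\Delta\quad\Longrightarrow\quad
  \|\pi(x)-\pi(V_i)Q^\top\|\leq t\delta.
\end{equation}
In the DCSBM the hypothesis forces $x\neq0$, since $\Delta\leq\|V_i\|$.

\begin{lemma}[Clipped inverse]\label{lem:lip}
For $\tau>0$, the map $X\mapsto X(X^\top X\vee\tau)^{-1}$ is
$\tau^{-1}$-Lipschitz in Frobenius norm.
\end{lemma}

\begin{proof}
The odd function $f(t)=t/\max\{t^2,\tau\}$ is $\tau^{-1}$-Lipschitz. For
symmetric $S,S'$ with orthonormal eigenpairs $(l_i,u_i)$ and $(l'_j,u'_j)$,
\[
  \|f(S)-f(S')\|_F^2
  =\sum_{i,j}\big(f(l_i)-f(l'_j)\big)^2\langle u_i,u'_j\rangle^2
  \leq\tau^{-2}\|S-S'\|_F^2.
\]
Apply this to dilations
$S=\bigl(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\bigr)$, for which
$f(S)$ is the dilation of $X(X^\top X\vee\tau)^{-1}$.
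\end{proof}

The next lemma allows entire communities to consist of outliers.

\begin{lemma}[Rounding with outliers]\label{lem:round}
Let $v_1,\dots,v_K$ have pairwise distances at least $\delta$, and let
$0\leq k<n$. If $\|X_i-v_{z_i}\|\leq\delta/16$ for all but at most $k$ indices
$i$, then $y=\Round(X,k)$ satisfies $\|\Pi_y-\Pi_z\|_F^2\leq8kh^2$.
\end{lemma}

\begin{proof}
Call $i$ good if $\|X_i-v_{z_i}\|\leq\delta/16$. Choosing one good point from
each community that has one shows $\mathrm{OPT}\leq\delta/8$. Let $\mathcal X$
be the set of indices that are not good or are farther than $3\delta/8$ from
their assigned center. Then $|\mathcal X|\leq2k$. If $i,j\notin\mathcal X$ and
$y_i=y_j$, then $\|v_{z_i}-v_{z_j}\|\leq7\delta/8$, so $z_i=z_j$.

Let class $b$ of $y$ have $g_b$ members outside $\mathcal X$, $x_b$ members in
$\mathcal X$, and $n_{ab}$ members in $C_a$. If $g_b>0$, those $g_b$ members lie
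in a single community $a(b)$. Summing over nonempty classes and using
$g^2/(g+x)\geq g-x$,
\[
  \operatorname{tr}(\Pi_y\Pi_z)
  =\sum_{a,b}\frac{n_{ab}^2}{n_a(g_b+x_b)}
  \geq\sum_{b:\,g_b>0}\frac{g_b-x_b}{n_{a(b)}}
  \geq\sum_a\frac{|C_a\setminus\mathcal X|}{n_a}-|\mathcal X|h^2
  \geq K-4kh^2.
\]
Both projections have rank at most $K$, so
$\|\Pi_y-\Pi_z\|_F^2\leq2K-2\operatorname{tr}(\Pi_y\Pi_z)\leq8kh^2$.
\end{proof}

\section{Concentration inequalities}\label{app:conc}

Theorem~5.2 of \cite{LR} states that if $n\max_{ij}\mathbb EA_{ij}\leq d'$ and
$d'\geq\log n$, then for every $a>0$ we have $\|E\|\leq C(a)\sqrt{d'}$ with
probability at least $1-n^{-a}$. Thus, for $d\geq\log n$,
\begin{equation}\label{eq:E}
  \PP\big(\|E\|\leq C\sqrt d\big)\geq1-n^{-\alpha-1}.
\end{equation}
We also use Bennett's inequality. A sum of independent centered variables that
are bounded by $b$ and have total variance at most $v$ exceeds $t$ with
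probability at most $\exp\{-\frac t{2b}\log(1+bt/v)\}$. We extend it to vectors
by testing in a Gaussian direction, in the spirit of \cite{CG}.

\begin{lemma}[Vector Bennett inequality]\label{lem:bennett}
Let $X_1,\dots,X_m$ be independent and centered, with $|X_i|\leq1$ and variance
at most $p$. Let $W$ be a fixed matrix with $m$ rows, and let
$x\geq\max\{1,\log m\}$. If $a,b>0$ satisfy $a^2\geq p(\|W\|_F^2+x\|W\|^2)$ and
$b\geq\|W\|_\ti$, then $S=\sum_iX_iW_i$ satisfies
\[
  \PP\big(\|S\|>40\,\psi(a,bx)\big)\leq e^{-x}.
\]
\end{lemma}

\begin{proof}
Let $g$ be an independent standard Gaussian vector, and let $\mathcal G$ be the
set of $g$ with $\|Wg\|_\infty\leq4b\sqrt x$ and
$\|Wg\|\leq\|W\|_F+4\sqrt x\|W\|$. Gaussian concentration gives
$\PP(g\notin\mathcal G)\leq(2m+1)e^{-8x}\leq\frac12e^{-2x}$. A standard normal
variable exceeds $\sqrt x$ with probability at least $e^{-2x}$ when $x\geq1$.
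So, conditionally on $S$, with probability at least $\frac12e^{-2x}$ we have
both $g\in\mathcal G$ and $\langle g,S\rangle\geq\sqrt x\|S\|$. For
$t=40\psi(a,bx)$, Fubini's theorem gives
\[
  \tfrac12e^{-2x}\,\PP(\|S\|>t)
  \leq\sup_{g\in\mathcal G}\PP\big(\langle g,S\rangle/\sqrt x>t\big).
\]
For fixed $g\in\mathcal G$, the summands of $\langle g,S\rangle/\sqrt x$ are
bounded by $5b$ and have total variance at most $25a^2/x$. As $t\geq5a$,
Bennett's inequality bounds the right side by
$\exp\{-\frac t{10b}\log(1+bx/a)\}=e^{-4x}$. Finally, $2e^{-2x}\leq e^{-x}$.
\end{proof}

For a fixed vector $f$ and a fixed matrix $\Xi$, the lemma applies to
$f^\top E\Xi=\sum_{k<l}E_{kl}(f_k\Xi_l+f_l\Xi_k)$. By $(a+b)^2\leq2a^2+2b^2$,
the weight matrix $W$ of this sum satisfies
\begin{equation}\label{eq:bilinear}
  \|W\|^2\leq2\|f\|^2\|\Xi\|^2,\quad
  \|W\|_F^2\leq2\|f\|^2\|\Xi\|_F^2,\quad
  \|W\|_\ti\leq2\|f\|_\infty\|\Xi\|_\ti.
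\end{equation}
Let $E^{(j)}$ be $E$ with row and column $j$ set to zero. The same bounds hold
for $f^\top E^{(j)}\Xi$, which only omits some summands.

\begin{lemma}[Rowwise noise]\label{lem:rows}
Let $\|O\|=1$ and $d\geq\log n$. Let $\Xi$ be a fixed matrix with at most $K$
orthonormal columns and $\|\Xi\|_\ti\leq\bar\theta h$. With probability at least
$1-n^{-\alpha}$,
\[
  \|N\|\leq C\sqrt d,\qquad
  \|N^\top U\|_\ti\leq C\psi(s,b_\infty\log n),\qquad
  \|N^\top N\Xi\|_\ti\leq C(\gamma s+\gamma^2h),
\]
where $\gamma:=\sqrt d+b_O\log n$ and $C$ depends only on
$\alpha,\bar p,\bar\theta$.
\end{lemma}

\begin{proof}
Put $G=O^\top O$. We use \eqref{eq:E} and at most $4n^2$ applications of
Lemma~\ref{lem:bennett}, each with $x=(\alpha+6)\log n$. The total failure
probability is at most $n^{-\alpha}$.

Since $\|\diag(P^0)\|\leq\bar p\rho$ and $\rho\leq\min\{s,\sqrt d\}$, we have
\[
  \|N\|\leq C\sqrt d,\qquad \|N^\top U-EO^\top U\|\leq Cs,\qquad
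  \|N^\top N-EGE\|\leq Cs\sqrt d.
\]
Applying Lemma~\ref{lem:bennett} to each row of $EO^\top U$, with $W=O^\top U$,
gives the second claim.

For the third, fix $j$ and put $u=E_{\cdot j}$. Then
$E=E^{(j)}+ue_j^\top+e_ju^\top$, so row $j$ of $EGE\Xi$ equals
\begin{equation}\label{eq:split}
  u^\top GE^{(j)}\Xi+(u^\top Gu)\,\Xi_j+(u^\top Ge_j)\,u^\top\Xi.
\end{equation}
Note that $\|u\|\leq\|E\|$, $\|Ge_i\|\leq b_O$ and $\|Ge_i\|_\infty\leq b_O^2$.
The middle term has norm at most $Cdh$. Lemma~\ref{lem:bennett} gives
$\|u^\top\Xi\|\leq C(s+h\log n)$, so the last term has norm at most
$C\sqrt d\,b_O(s+h\log n)$.

For the first term let $W=GE^{(j)}\Xi$. Then $\|W\|\leq\|E\|$ and
$\|W\|_F\leq\sqrt K\|E\|$. Row $i$ of $W$ is $f^\top E^{(j)}\Xi$ with $f=Ge_i$,
so Lemma~\ref{lem:bennett} and \eqref{eq:bilinear} give
\[
  \|W\|_\ti\leq C(b_Os+b_O^2h\log n).
\]
The matrix $W$ is independent of $u$. Apply Lemma~\ref{lem:bennett}
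conditionally on $E^{(j)}$ with the realized norms of $W$, and then insert the
bounds on those norms. This yields
\[
  \|u^\top W\|\leq C\big(s\sqrt d+b_Os\log n+b_O^2h\log^2n\big).
\]
Each term of \eqref{eq:split} therefore has norm at most
$C(\gamma s+\gamma^2h)$.
\end{proof}

\section{Proofs of the main guarantees}\label{app:main}

\subsection{A deterministic guarantee}

\begin{proposition}\label{prop:det}
Let $R=M+N$, where $N$ is an arbitrary matrix, and put
\begin{equation}\label{eq:eta0}
  \eta_0:=\frac{\|N\|h}{\sigma}+\frac{\|N^\top U\|_\ti}{\sigma}
  +\frac{\|N^\top N\bar Z\|_\ti}{\sigma^2}.
\end{equation}
If $\eta_0\leq\Delta/(256\bar\theta^3)$, then Algorithm~2 achieves exact
recovery, and $\|Y(z)Q-V\|_\ti\leq8\bar\theta\eta_0$ for an orthogonal $Q$.
\end{proposition}

\begin{proof}
From $\nu h\leq\eta_0$ and $\Delta\leq2\bar\theta h$ we get
$\nu\leq1/(8\bar\theta^2)$. Thus \eqref{eq:wedin} holds, and
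$\tau h\leq\Delta/128$.

\emph{Step 1: the embedding at the true labels.}
The normalization of $\theta$ gives $\Pi_z\Theta Z=Z$. Also
$\|\Theta Zx\|\leq\bar\theta\|Zx\|$ for all $x$, so
$\sigma_r(\Pi_zV)\geq1/\bar\theta$. By \eqref{eq:wedin},
$\sigma_r(\Pi_z\hV)\geq1/(2\bar\theta)\geq\sqrt\tau$. No eigenvalue is therefore
clipped in \eqref{eq:Y}, and $Y(z)=\hV+R_\perp^\top R_\perp W\hS^{-2}$ with
\[
  W=\Pi_z\hV(\hV^\top\Pi_z\hV)^{-1},\qquad \hV^\top W=I,\qquad
  \|W\|\leq2\bar\theta,\qquad W=\bar Z\bar Z^\top W.
\]
Put $T:=RW\hS^{-1}=\hU+R_\perp W\hS^{-1}$. Since $R^\top\hU=\hV\hS$ and
$R^\top R_\perp=R_\perp^\top R_\perp$, we have $Y(z)=R^\top T\hS^{-1}$.

Both $R_\perp W\hS^{-1}$ and $NW\hS^{-1}$ have norm at most
$4\bar\theta\nu\leq1/2$. Hence $\|T\|\leq3/2$, and the matrix
$MW\hS^{-1}=T-NW\hS^{-1}$ equals $UJ$ for some $J$ with $\|J\|\leq2$. It follows
that
\[
  H:=N^\top T\hS^{-1}
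  =N^\top UJ\hS^{-1}+N^\top N\bar Z\,(\bar Z^\top W)\hS^{-2}
\]
satisfies
\[
  \|H\|\leq3\nu,\qquad
  \|H\|_\ti\leq\frac{4\|N^\top U\|_\ti}{\sigma}
  +\frac{8\bar\theta\|N^\top N\bar Z\|_\ti}{\sigma^2}.
\]
Now $Y(z)-H=M^\top T\hS^{-1}$ has its columns in $\range(V)$. So
$H':=(Y(z)-H)Q-V$ satisfies $H'=VV^\top H'$, and
\[
  \|H'\|\leq\|Y(z)-\hV\|+\|H\|+\|\hV Q-V\|
  \leq8\bar\theta\nu^2+6\nu\leq7\nu.
\]
Therefore $\|H'\|_\ti\leq\|V\|_\ti\|H'\|\leq7\bar\theta\nu h$. As
$Y(z)Q-V=HQ+H'$, we conclude that
\begin{equation}\label{eq:oracle}
  \|Y(z)Q-V\|_\ti\leq8\bar\theta\eta_0\leq\Delta/32.
\end{equation}

\emph{Step 2: dependence on the labels.}
We have $\|R_\perp\|^2\|\hS^{-2}\|=\tau^2$. Lemma~\ref{lem:lip}, applied to
$\Pi_y\hV$ and $\Pi_z\hV$, gives for every labelling $y$
\begin{equation}\label{eq:contract}
  \|Y(y)-Y(z)\|_F\leq\tau\|\Pi_y-\Pi_z\|_F.
\end{equation}
This also holds, trivially, when $\tau=0$.

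\emph{Step 3: halving.}
Let $k_t=\lfloor n/2^t\rfloor$. We show by induction that
$\|\Pi_{y_t}-\Pi_z\|_F^2\leq8k_th^2$. For $t=0$ the left side is at most
$2K\leq2nh^2$. Suppose the claim holds at $t-1$. By \eqref{eq:contract}, the
number of rows of $Y(y_{t-1})-Y(z)$ with norm above $\Delta/32$ is at most
\[
  \frac{32^2\cdot8\,\tau^2h^2}{\Delta^2}\,k_{t-1}\leq\frac{k_{t-1}}2.
\]
Being an integer, it is at most $k_t$. By \eqref{eq:oracle} and
\eqref{eq:sphere}, every other row $i$ of $\pi(Y(y_{t-1}))$ lies within
$\delta/16$ of $\pi(V_i)Q^\top$. Lemma~\ref{lem:round} gives the claim at $t$.

In the last round $k_t=0$. Hence $\Pi_{\hat z}=\Pi_z$, so the two partitions
agree and $Y(\hat z)=Y(z)$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescaling $O$ changes neither the algorithm nor $\eta$, so let $\|O\|=1$. For
small $c$, the inequalities $\eta\leq c\Delta\leq2c\bar\theta h$ force
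$\varepsilon,\lambda\leq1$. Apply Lemma~\ref{lem:rows} with $\Xi=\bar Z$. Since
$\gamma/\sigma=\varepsilon+\lambda$ and $s\leq\psi(s,b_\infty\log n)$,
\[
  \eta_0\leq C\Big[\varepsilon h+\frac{\psi(s,b_\infty\log n)}{\sigma}
  +(\varepsilon+\lambda)\frac s\sigma+(\varepsilon+\lambda)^2h\Big]\leq C\eta.
\]
For $c$ small enough, Proposition~\ref{prop:det} applies.
\end{proof}

\subsection{Proof of the regime corollary}

\begin{lemma}\label{lem:psi}
If $a\geq1$ and $d\geq a\,\psi(d_0,d_1)$, then
$\psi\big(\sqrt{d_0/d},\,d_1/d\big)\leq2/\sqrt a$.
\end{lemma}

\begin{proof}
Put $u=d_1/d_0$ and $l=\log(1+u)$. Then $d_1/d\leq l/a$ and $d_0/d\leq l/(au)$.
By monotonicity and homogeneity, the quantity to be bounded is at most
$a^{-1/2}\,l/\log(1+\sqrt{ul})$. Since $l\geq u/(1+u)$, we have
$1+\sqrt{ul}\geq1+u/\sqrt{1+u}\geq\sqrt{1+u}$. The denominator is thus at least
$l/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
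Let $d_0=K^2+K\log n$ and $d_1=\mu K\log n$. By \eqref{eq:regular}, the leverage
bound and $b_O\leq\|O\|$,
\[
  \frac\eta\Delta\leq C\Big[\psi\big(\sqrt{d_0/d},\,d_1/d\big)
  +\frac K{\sqrt d}+\Big(\frac{K\log n}d\Big)^2\Big].
\]
If $d\geq a\psi(d_0,d_1)$ with $a\geq1$, then $d\geq ad_0\geq\log n$, and
Lemma~\ref{lem:psi} gives $\eta/\Delta\leq C/\sqrt a$. Theorem~\ref{thm:main}
applies once $a$ is large. Part (i) follows from $\psi(d_0,d_1)\leq d_0+d_1$.
In part (ii) we have $d_0\lesssim K\log n$, so
$\psi(d_0,d_1)\lesssim\psi(K\log n,d_1)=\mu K\log n/\log(1+\mu)$.
\end{proof}

\section{Proofs for the uncorrected embedding}\label{app:plain}

\begin{proof}[Proof of Theorem~\ref{thm:plain}(i)]
Let $\|O\|=1$. Constants may depend on $K$ and $\mu$, and all bounds below hold
with probability tending to one. We have $\sigma\geq cd$, $\nu\leq C/\sqrt d$,
$b_\infty\leq Ch$ and $h\asymp\Delta\asymp n^{-1/2}$. The preceding proof shows
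that $\eta=o(\Delta)$.

The singular vector equations give $\hV=VJ_1+N^\top\hU\hS^{-1}$ and
$\hU=UJ_2+N\hV\hS^{-1}$ for some $J_1,J_2$. These identities force
$\|J_1\|,\|J_2\|\leq1+2\nu\leq2$. Substituting them into each other,
\begin{align*}
  \hV-VJ_1={}&N^\top UJ_2\hS^{-1}+N^\top NVJ_1\hS^{-2}\\
  &+N^\top NN^\top UJ_2\hS^{-3}+(N^\top N)^2\hV\hS^{-4}.
\end{align*}
By \eqref{eq:wedin}, $\|J_1Q-I\|\leq5\nu$, so
$\|VJ_1Q-V\|_\ti\leq5\bar\theta\nu h\leq C\eta$. By Lemma~\ref{lem:rows} with
$\Xi=V$, the rows of the first two terms have norm at most $C\eta$. The fourth
term has norm at most $16\nu^4\leq C/d^2$.

For the third term put $W_0=O^\top U$, so that
$\|N^\top NN^\top U-EGE^2W_0\|\leq Cd$. With $u=E_{\cdot j}$ and $E'=E^{(j)}$,
we have $E^2=E'^2+E(ue_j^\top+e_ju^\top)+e_ju^\top E'$. Row $j$ of $EGE^2W_0$ is
therefore
\[
  u^\top GE'^2W_0+(u^\top GEu)(W_0)_j+(u^\top Gu)\,u^\top W_0
  +(u^\top Ge_j)\,u^\top E'W_0.
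\]
If $W$ is independent of $u$ and has at most $K$ columns,
Lemma~\ref{lem:bennett} gives $\|u^\top W\|\leq C\|W\|\log n$ with probability
at least $1-n^{-2}$. So every row of $EGE^2W_0$ has norm at most
$C(d\log n+d^{3/2}b_\infty)$. Altogether,
\[
  \|\hV Q-V\|_\ti\leq C\Big(\eta+\frac{\log n}{d^2}\Big)\leq\frac\Delta5
\]
when $d\geq Cn^{1/4}\sqrt{\log n}$. By \eqref{eq:sphere}, rows of $\pi(\hV)$ are
within $2\delta/5$ of each other inside a community and at least $3\delta/5$
apart across communities. Single linkage is then exact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}(ii)]
\emph{The model.}
Take two equal communities and
$B=\rho\bigl(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\bigr)$. Then
$P^0=2\rho\one\one^\top+d\,vv^\top$, where $v_i=\pm n^{-1/2}$ according to the
community of $i$. Choose $w\in\{\pm n^{-1/2}\}^n$ summing to zero on each
community, and number the nodes so that $v_1=v_2$ and $w_1=w_2$. Let $O$ have
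rows $f^\top$ and $g^\top$, where
\[
  f=v+w,\qquad g=w+e_1-e_2.
\]
Then $OO^\top=\bigl(\begin{smallmatrix}2&1\\1&3\end{smallmatrix}\bigr)$, so
$\sqrt3\leq\|O\|\leq2$. The rows of $M$ are $dv^\top$ and $0$. Hence $r=1$,
$\sigma=d$ and $\Delta=b_\infty=2/\sqrt n$, which gives the stated constants.

\emph{The left singular vector.}
Let $S=RR^\top$ and $F=E-3\rho I$, so that $Af=dv+Ff$ and $Ag=Fg$. By
\eqref{eq:E}, $\|S\|=(1+o_P(1))d^2$, $S_{22}=O_P(d)$ and
\[
  S_{12}=d\,v^\top Eg+f^\top E^2g+o_P(1).
\]
The first term is centered with variance $O(d^2\rho)$. Since $\mathbb EE^2$ is a
multiple $(2+o(1))d$ of the identity and $f^\top g=1$, the second term has mean
$(2+o(1))d$. Expand it as
\[
  \sum_{i<j}E_{ij}^2(f_ig_i+f_jg_j)
  +\sum_j\sum_{i<k}E_{ij}E_{jk}(f_ig_k+f_kg_i).
\]
Within each sum the terms are uncorrelated. The first sum has variance
$O(\rho n\sum_if_i^2g_i^2)=O(\rho)$, and the second has variance $O(n\rho^2)$.
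All three variances are $o(d^2)$, so $S_{12}=(2+o_P(1))d$. The top eigenvector
of $S$ is thus proportional to $(1,t)$, with
\[
  t=\frac{S_{12}}{\|S\|-S_{22}}=\frac{2+o_P(1)}d.
\]

\emph{The embedding.}
The vector $\hV$ is proportional to $x=A(f+tg)$, whose entries are
\[
  x_j=\big(A(v+(1+t)w)\big)_j+t(A_{j1}-A_{j2}).
\]
With probability tending to one, $1/d\leq t\leq1$ and, by Chernoff's bound, all
degrees are at most $12d$. The first term is then at most $36d/\sqrt n$ in
absolute value, which is less than $1/d$ if $c<1/6$. So $x_j>0$ when $j$ is
adjacent to node $1$ but not node $2$, and $x_j<0$ in the reverse case.

Since $d\to\infty$ and $\rho\to0$, with probability tending to one both
communities contain nodes of both kinds. No cut of the real line at a point then
separates the communities. For $r=1$ and $K=2$, single linkage and
nearest-centroid assignment (with a fixed rule for ties) both return such a cut.
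\end{proof}

\section{Proofs of the information-theoretic thresholds}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $D=d/K=m\rho$. The function $\mu^2/\log(1+\mu)$ is increasing and
$\log n\leq2\log m$, so $D\mu\leq4cm$. We take $c\leq1/8$, which gives
$\rho\leq1/4$. Let $D_*\geq2$ be a large absolute constant. If $D\leq D_*$, set
$w=1$ and $p=2\rho$. Otherwise set
\[
  w=\lfloor\min\{\mu,D\}/2\rfloor,\qquad k=\lfloor D/(2w)\rfloor,\qquad
  p=\rho+2kw/m,
\]
so that $D/4\leq kw\leq D/2$. In both cases $1\leq w\leq\mu/2$ and
$3\rho/2\leq p\leq2\rho$. Let $B$ have diagonal entries $p$ and off-diagonal
entries $\rho$. Put $\ell=\lceil m/(8w^2)\rceil$, and note that $\ell\leq m/4$
and $\ell\leq3m/(8w^2)$.

\emph{Design and prior.}
Split $[n]$ into $K$ blocks of size $m$. In block $a$ choose disjoint sets
$S_a,H_a,I_a$ of sizes $m/2,\ell,m/4$. Row $a$ of $O$ is
$\one_{S_a}+w\one_{H_a}$. The nodes of $I=I_1\cup I_2$ receive independent
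uniform labels in $\{1,2\}$. Every other node receives the label of its block.

Then $m/2\leq\|O\|^2\leq m$ and $b_O=w\leq\mu\|O\|/\sqrt m$. Community sizes lie
in $[3m/4,5m/4]$, and $OZ$ is $m/2+w\ell$ times the identity. Hence $r=K$, the
rows of $V$ from different communities are orthogonal with norms $n_a^{-1/2}$,
and
\[
  \sigma\geq\frac m2\cdot\frac\rho2\cdot\sqrt{\frac{3m}4}\geq\frac{\|O\|D}5,
  \qquad \Delta\geq\sqrt{\frac2{n_{\max}}}\geq\frac1{\sqrt m}.
\]
So \eqref{eq:regular} holds with the stated constants.

\emph{Reduction to independent tests.}
The columns of $O$ indexed by $I$ vanish. So each $R_{\cdot j}$ with $j\in I$
depends only on edges from $j$ to $[n]\setminus I$, and the other columns of $R$
depend only on edges inside $[n]\setminus I$. The pairs $(z_j,R_{\cdot j})$,
$j\in I$, are therefore independent of each other and of the other columns. The
partition determines the labels on $I$, because the labels outside $I$ are
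fixed. The optimal success probability is thus $(1-\omega/2)^{m/2}$, where
$\omega$ is the total mass of the pointwise minimum of the two possible laws of
$R_{\cdot j}$. It suffices to prove $\omega\geq c'/\sqrt m$ for an absolute
constant $c'>0$.

\emph{The overlap.}
Let $F_t$ be the law of $X_t+wY_t$, for independent
$X_t\sim\mathrm{Bin}(m/2,t)$ and $Y_t\sim\mathrm{Bin}(\ell,t)$. The coordinates
of $R_{\cdot j}$ are independent given $z_j$. Only the first two depend on
$z_j$, and their law is $F_p\otimes F_\rho$ or $F_\rho\otimes F_p$. If
$D\leq D_*$, both laws give mass at least $e^{-6D_*}$ to $(0,0)$, and we are
done.

Suppose $D>D_*$. The variables $X_p$ and $X_\rho+kw$ have equal means and
variances in $[D/4,D]$. By the local limit theorem for binomial laws, if $D_*$
is large then each gives mass at least a constant times $D^{-1/2}$ to every
integer within $\sqrt D$ of the mean. The minimum $\phi$ of their mass functions
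thus has total mass at least an absolute constant $c_3>0$. Pointwise,
$F_p\geq\PP(Y_p=0)\,\phi$ and $F_\rho\geq\PP(Y_\rho=k)\,\phi$.

Since $Dw\leq m/4$, we have $k\leq\ell$. Also $k/(4w)\leq\ell\rho\leq3k/2$.
Using $\binom\ell k\geq(\ell/k)^k$ and $1-t\geq e^{-2t}$ for $0\leq t\leq1/2$,
\[
  \omega\geq c_3^2\,\PP(Y_p=0)\,\PP(Y_\rho=k)
  \geq c_3^2\,e^{-6\ell\rho}(\ell\rho/k)^k\geq c_3^2\,(4e^9w)^{-k}.
\]
If $D\leq\mu$, then $k=1$, and $w\leq\sqrt m$ gives the required bound. If
$D>\mu$, then $w\geq\mu/4$ and $k\leq2D/\mu$. Hence
\[
  k\log(4e^9w)\leq\frac{CD\log(1+\mu)}\mu\leq Cc\log n\leq\tfrac12\log m
\]
for small $c$, which again gives the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
\emph{The estimator.}
Put $q=\lceil\mu^2K\rceil$, and write $\bar R_S$ for the mean of the columns of
$R$ indexed by $S$. Choose $y:[n]\to[K]$ to minimize the largest value of
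$\|\bar R_S-\bar R_{S'}\|$ over sets $S,S'$ of size $q$ contained in a common
class of $y$. Let $\hat m_a$ be the mean of the columns in class $a$, and assign
each node to the nearest $\hat m_a$.

\emph{Concentration.}
Let $\|O\|=1$, so $\|O\|_F^2\leq nb_O^2\leq q$. The hypothesis on $\mu K$ gives
\begin{equation}\label{eq:small}
  Kq^2\leq4\beta c^4n_{\min}.
\end{equation}
Let $m_a$ be the common column of $M$ on $C_a$. For $a\neq b$,
\[
  \|m_a-m_b\|\geq\sigma\Delta\geq\Gamma:=c_1^2\rho\sqrt{n/K},\qquad
  \|m_a\|\leq\bar p\rho\sqrt n\leq C\sqrt q\,\Gamma.
\]
Set $\xi=C'\psi(\sqrt{\rho\log n},\,b_O\log n)$ for a large constant $C'$. We
claim that, with probability at least $1-n^{-\alpha}$,
\begin{equation}\label{eq:resilient}
  \|N\one_S\|\leq\xi\sqrt{q|S|},\qquad
  |\langle N_{\cdot j},m_a-m_b\rangle|\leq\xi\|m_a-m_b\|
\end{equation}
for all $j,a,b$ and every $S$ that has size $1$, has size $q$, or is a
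community.

For the first bound, use Lemma~\ref{lem:bennett} and \eqref{eq:bilinear} with
$f=\one_S$, $\Xi=O^\top$ and $x=(\alpha+6)\min\{q,|S|\}\log n$. The two
arguments of $\psi$ are at most $C\sqrt{q|S|\rho\log n}$ and
$C\sqrt{q|S|}\,b_O\log n$. For the second, use the lemma with
$W=O^\top(m_a-m_b)$ and $x=(\alpha+6)\log n$. The term $O\diag(P^0)$ has norm at
most $\bar p\rho$ and is absorbed in both bounds. There are at most $n^q$ sets
of size $q$, so a union bound proves the claim.

By Lemma~\ref{lem:psi} with $d_0=K\log n$ and $d_1=\mu K\log n$, the degree
hypothesis gives
$\xi/\Gamma\leq C\psi\big(\sqrt{d_0/d},\,d_1/d\big)\leq1/20$.

\emph{The fitted means.}
By \eqref{eq:resilient}, $\|\bar R_S-m_a\|\leq\xi$ for every $S\subseteq C_a$ of
size $q$. The objective is thus at most $2\xi$ at $z$, and hence at $y$. As
$\Gamma>4\xi$, no class of $y$ contains $q$ nodes from each of two communities.
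By \eqref{eq:small} with $c$ small, every community has at least
$n_{\min}/K\geq q$ nodes in some class. These $K$ classes are distinct. After
relabelling, class $a$ contains fewer than $q$ nodes of each other community, so
it differs from $C_a$ in at most $2Kq$ nodes.

All columns of $R$ have norm at most $C\sqrt q\,\Gamma$, by
\eqref{eq:resilient}. Therefore
\[
  \|\hat m_a-m_a\|\leq\|\hat m_a-\bar R_{C_a}\|+\frac{\|N\one_{C_a}\|}{n_a}
  \leq\frac{CKq^{3/2}\Gamma}{n_{\min}}+\xi\sqrt{\frac q{n_{\min}}}
  \leq\zeta:=\frac\Gamma{20\sqrt q},
\]
where the last step uses \eqref{eq:small} with $c$ small.

\emph{The final assignment.}
Let $j\in C_a$, $b\neq a$ and $t=\|m_a-m_b\|\geq\Gamma$. Then
\begin{align*}
  \|R_{\cdot j}-\hat m_b\|^2-\|R_{\cdot j}-\hat m_a\|^2
  &=\|m_a-\hat m_b\|^2-\|m_a-\hat m_a\|^2
    +2\langle N_{\cdot j},\hat m_a-\hat m_b\rangle\\
  &\geq t^2-2\zeta t-2\xi t-4\sqrt q\,\xi\zeta\ \geq\ \tfrac34t^2.
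\end{align*}
Every node is therefore assigned to its own community.
\end{proof}

\end{document}
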